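# A SHORT PROOF OF THE REGRET BOUND FOR HIGH PROBABILITY CONSTRAINED UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual bandit model of *dose-finding*, a learner sees a patient's features and picks a dosage whose realized toxicity must stay under a threshold with high probability. The *High Probability Constrained UCB* algorithm has regret $\tilde{\mathcal O}(d\sqrt T)$ in this model. The original proof introduces an auxiliary dosage, splits the regret into two sums, and treats one of them by a nested case analysis. We replace all three steps with a three-line argument: the *reciprocal* of the largest safe dosage is Lipschitz in the toxicity. The complete proof takes about a page and imports no result from bandit theory. The bound holds with the stated probability for every $d\ge2$. For $d=1$ we show that the original confidence radius is too small, and that enlarging it by a factor of at most $\sqrt2$ suffices. The same argument gives the *eluder dimension* bound for non-linear models.

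## 1 Introduction

A dosing policy has to learn which patients benefit from a drug without overdosing anyone along the way. The paper *High Probability Contextual Bandits for Optimal Dosage Selection* (Anonymous, n.d.), which we call HPCB, models this task as a linear contextual bandit with a constraint on the realized cost of each round. Its main result (HPCB, Theorem 5.1) states that, with probability at least $1-\delta'$, High Probability Constrained UCB has regret

$$
\mathcal O\Big(\beta_T(\delta',d)\sqrt{2Td\log(1+TL^2/\lambda)}\Big). \tag{1}
$$

Here $\beta_T$ is the confidence radius, and the hidden factor is proportional to $1+LS/\tau$.

The proof in HPCB compares both the optimal dosage and the learner's dosage with a third one, which a learner who knew the cost parameter would choose. Most of the work goes into comparing the true and estimated feasible intervals. This takes four cases, the last of which has four subcases.

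The cases arise because the largest feasible dosage is a truncated quotient whose denominator can change sign. Its reciprocal is simply the maximum of $1$ and an affine function. The third dosage is also unnecessary, because an optimistic learner never pays for both estimation errors in the same round. If the drug helps the patient, only the error in the cost matters. If it does not, the error in the reward already bounds the regret.

**Contributions** We prove (1) from a single inequality between real numbers (Lemma 5.1). It replaces the auxiliary dosage, the regret decomposition, both regret lemmas of HPCB and their case analysis. It does not even require the estimated feasible set to lie inside the true one. The two remaining steps, a Gaussian integral and a telescoping determinant, are known techniques, and we prove both in full. The resulting bound has $\max\{1,LS/\tau\}$ in place of $1+LS/\tau$ and holds for every $\lambda>0$.

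## 2 Problem Formulation

**Notation.** For a positive definite matrix $A$, let $\|x\|_A=\sqrt{x^\top Ax}$. The Euclidean norm is $\|x\|$.

In round $t$ the learner sees a context $X_t\in\mathbb R^d$, possibly chosen by an adaptive adversary. It picks a dosage $\alpha_t\in[0,1]$ and receives the reward and cost

$$
R_t=\alpha_t(r_t+\xi_t^r),\qquad C_t=\alpha_t(c_t+\xi_t^c),\qquad\text{where } r_t=\langle X_t,\theta^*\rangle,\quad c_t=\langle X_t,\mu^*\rangle .
$$

The vectors $\theta^*$ and $\mu^*$ are unknown. The $\sigma$-field $\mathcal H_{t-1}$ records everything determined before the noise of round $t$ is drawn, including $X_t$ and $\alpha_t$. The assumptions are those of HPCB.

**Assumption 1 (Sub-Gaussian noise).** *There are $\gamma_r,\gamma_c>0$ such that $\mathbb E[e^{a\xi_t^j}\mid\mathcal H_{t-1}]\le e^{a^2\gamma_j^2/2}$ for all $t$, all $a\in\mathbb R$ and $j\in\{r,c\}$.*

**Assumption 2 (Bounded parameters).** *$\|\theta^*\|,\|\mu^*\|\le S$ for a known $S>0$.*

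**Assumption 3 (Bounded contexts).** *$\|X_t\|\le L$ for all $t$, where $L>0$.*

**Assumption 4 (Positive threshold).** *The known toxicity threshold $\tau$ is positive.*

Fix a tolerance $\delta\in(0,1)$ and put $\kappa=\gamma_c\sqrt{2\log(1/\delta)}$. For $c\in\mathbb R$ let

$$
\mathcal A(c)=\{\alpha\in[0,1]:\alpha(c+\kappa)\le\tau\}.
$$

The feasible set of round $t$ is $\mathcal A(c_t)$. With $\alpha_t^*$ a maximizer of $\alpha r_t$ over this set, the regret is

$$
\mathcal R_{\mathcal C}(T)=\sum_{t=1}^T(\alpha_t^*-\alpha_t)\,r_t .
$$

## 3 Related Work

The closest works are HPCB and Dragazis & Pacchiano (2026). The latter treat the same algorithm with a known dose-response curve and with radii that count only the informative rounds. They keep the auxiliary action and the two regret lemmas. Both papers import their confidence sets from Abbasi-Yadkori et al. (2011). Our proof covers both choices of radii.

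Shrinking an action until it is certifiably safe is a standard device in safe linear bandits (Moradipari et al., 2019; Pacchiano et al., 2021; Hutchinson et al., 2024). In particular, Moradipari et al. relate the reciprocal of the shrinking factor to a confidence width, and identity (2) below is a one-dimensional relative of that idea. Receiving feedback only after a positive decision is known as apple tasting (Helmbold et al., 2000). Jiang et al. (2021) apply optimism to this kind of feedback.

Our concentration step is the method of mixtures (Robbins, 1970; Abbasi-Yadkori et al., 2011). We use the form that integrates the likelihood ratio, as in Flynn et al. (2023) and Kirschner et al. (2025), which needs no separate bound on the regularization bias. The telescoping determinant is the elliptical potential argument of Dani et al. (2008) and Abbasi-Yadkori et al. (2011). The counting argument in Appendix B is due to Russo & Van Roy (2013).

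## 4 Constraint formulation

For $\alpha\ge0$, the constraints $\alpha\le1$ and $\alpha(c+\kappa)/\tau\le1$ merge into one:

$$
\mathcal A(c)=\Big[0,\frac1{m(c)}\Big],\qquad m(c)=\max\Big\{1,\frac{c+\kappa}{\tau}\Big\}. \tag{2}
$$

This holds whatever the sign of $c+\kappa$. The function $m$ is nondecreasing and $(1/\tau)$-Lipschitz.

If $\alpha_t\in\mathcal A(c_t)$, then $C_t>\tau$ forces $\xi_t^c>\kappa$. By Chernoff's bound, this has conditional probability at most $\delta$.

### 4.1 Algorithm

A zero dosage reveals nothing, so let $I_t=\{s<t:\alpha_s>0\}$ be the set of informative rounds. For $\lambda>0$ define

$$
\Sigma_t=\lambda I+\sum_{s\in I_t}X_sX_s^\top,\qquad
\hat\theta_t=\Sigma_t^{-1}\sum_{s\in I_t}\frac{R_s}{\alpha_s}X_s,\qquad
\hat\mu_t=\Sigma_t^{-1}\sum_{s\in I_t}\frac{C_s}{\alpha_s}X_s .
$$

The restriction of $\Sigma_t$ to $I_t$ is prescribed in the text after equation (3) of HPCB, and is explicit in Dragazis & Pacchiano (2026).

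Write $h=L^2/\lambda$. For $\delta'\in(0,1)$ and $j\in\{r,c\}$, the radii are

$$
\beta_t^j=\gamma_j\sqrt{d\log\frac{1+n_th}{\delta'}}+\sqrt\lambda\,S,\qquad
\beta_t=\beta_t(\delta',d)=\max\{\beta_t^r,\beta_t^c\}.
$$

HPCB takes $n_t=t-1$, while Dragazis & Pacchiano take $n_t=|I_t|$. We allow either.

**Algorithm 1 (High Probability Constrained UCB).** In each round $t$:

1. Compute $u_t=\langle X_t,\hat\theta_t\rangle+\beta_t^r\|X_t\|_{\Sigma_t^{-1}}$ and $v_t=\langle X_t,\hat\mu_t\rangle+\beta_t^c\|X_t\|_{\Sigma_t^{-1}}$.
2. Play any $\alpha_t$ that maximizes $\alpha u_t$ over $\mathcal A(v_t)$.

The numbers $u_t$ and $v_t$ are the maxima of $\langle X_t,\cdot\rangle$ over the two confidence ellipsoids. Thus $u_t$ is the optimistic reward of HPCB, and $\mathcal A(v_t)$ is its estimated feasible set.

## 5 Regret Analysis

The first lemma is deterministic and bounds the regret of one round.

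**Lemma 5.1.** *Let $r,u,c,v$ be real numbers with $r\le u$. Let $\alpha^*$ maximize $a\mapsto ar$ over $\mathcal A(c)$, and let $\alpha$ maximize $a\mapsto au$ over $\mathcal A(v)$. Then*

$$
(\alpha^*-\alpha)\,r\le\alpha\max\Big\{u-r,\ \frac{|r|}{\tau}\,|v-c|\Big\}.
$$

*Proof.* See Appendix A.1. □

Because of the factor $\alpha$, a round without feedback adds nothing to the regret.

The second lemma controls the estimates. Put

$$
p=\frac{1+h/2}{1+h}\in\big(\tfrac12,1\big).
$$

**Lemma 5.2.** *If $d\ge2$ and $k\ge1$, then*

$$
\Pr\big(\exists t:\ \|\hat\theta_t-\theta^*\|_{\Sigma_t}>k\beta_t^r\big)\le(p\delta')^{k^2}.
$$

*The same holds for $\hat\mu_t$, $\mu^*$ and $\beta_t^c$.*

*Proof.* See Appendix A.2. □

**Theorem 5.1.** *Let Assumptions 1–4 hold, and let $d\ge2$, $\lambda>0$ and $\delta'\in(0,1)$. With probability at least $1-\delta'$, Algorithm 1 satisfies, for all $T$,*

$$
\mathcal R_{\mathcal C}(T)\le K\max\Big\{1,\frac{LS}\tau\Big\}\,\beta_T(\delta',d)\sqrt{Td\log\Big(1+\frac{TL^2}{d\lambda}\Big)} .
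$$

*Here $K=\sqrt{(1+k)^2+h}$, where $k>1$ solves $p+p^{k^2}=1$. In particular, (1) holds.*

*Proof.* See Appendix A.3. □

**The constant.** $K$ depends only on $L^2/\lambda$, and $K<3.4$ when $\lambda=L^2$. Some dependence on this ratio is unavoidable: the first round alone can cost $LS$, while $\beta_1$ can be arbitrarily close to $\sqrt\lambda S$.

**Safety.** Running the same proof with $k=1$ gives the bound with $K=\sqrt{4+h}$ on an event of probability at least $1-2\delta'$. On that event $v_t\ge c_t$ for all $t$, so every dosage played is also feasible.

**Dimension one.** For $d=1$, append a zero coordinate to all vectors and apply Theorem 5.1. This enlarges the algorithm's radii by a factor of at most $\sqrt2$, and the bound by a factor of at most $2$. Some such change is needed. Appendix A.4 shows that, with the unchanged radii, (1) fails for $d=1$ with any constant independent of $T$ and $\delta'$.

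## 6 Non-linear rewards and costs

Lemma 5.1 does not involve linearity, so it also yields Theorem 7.1 of HPCB. Let $r_t=\theta_*(X_t)$ and $c_t=\mu_*(X_t)$. Here $\theta_*\in\mathcal G_r$ and $\mu_*\in\mathcal G_c$, for known finite classes of functions with values in $[-1,1]$.

Write $\|f\|_t^2=\sum_{s\in I_t}f(X_s)^2$. Let $\hat\theta_t\in\mathcal G_r$ and $\hat\mu_t\in\mathcal G_c$ be least squares fits to the observations $R_s/\alpha_s$ and $C_s/\alpha_s$, $s\in I_t$. Step 1 of the algorithm becomes

$$
u_t=\max\{f(X_t):f\in\mathcal G_r,\ \|f-\hat\theta_t\|_t^2\le\rho_t^r\},\qquad
v_t=\max\{f(X_t):f\in\mathcal G_c,\ \|f-\hat\mu_t\|_t^2\le\rho_t^c\}.
$$

A point $x$ is *$\epsilon$-independent* of $x_1,\dots,x_n$ with respect to $\mathcal G$ if some difference $e$ of two members of $\mathcal G$ has $\sum_ie(x_i)^2\le\epsilon^2$ and $|e(x)|>\epsilon$. The *eluder dimension* at scale $1/T$ is the greatest length of a sequence in which, for some common $\epsilon\ge1/T$, each point is $\epsilon$-independent of its predecessors. Let $d_r,d_c\ge1$ bound this dimension for $\mathcal G_r,\mathcal G_c$.

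**Theorem 6.1.** *Let Assumptions 1 and 4 hold. For $j\in\{r,c\}$, let $\rho_t^j\ge8\gamma_j^2\log(2|\mathcal G_j|/\delta')$ be nondecreasing in $t$. With probability at least $1-\delta'$,*

$$
\mathcal R_{\mathcal C}(T)\le4\sqrt{Td_r\rho_T^r}+3d_r+\frac1\tau\Big(4\sqrt{Td_c\rho_T^c}+3d_c\Big).
$$

*Proof.* See Appendix B. □

HPCB uses $\rho_t^j=512\log\big(48|\mathcal G_j|\log(2t)/\delta'\big)$. This choice qualifies whenever $\gamma_j\le8$, which by Hoeffding's lemma covers observations in $[-1,1]$. Its confidence sets are printed without the square on the norm. We read $\rho_t^j$ as a squared radius, in agreement with the $\sqrt{\rho}$ in its bound.

## 7 Possible extensions

Several toxicity constraints can be handled by taking $m$ to be the maximum of $1$ and all the ratios $(c_i+\kappa_i)/\tau_i$. Lemma 5.1 then holds, by the same proof, with $\max_i|v_i-c_i|/\tau_i$ in place of $|v-c|/\tau$.

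A known increasing bijection $g$ of $[0,1]$ serving as a dose-response curve, as in Dragazis & Pacchiano (2026), is handled by calling $g(\alpha)$ the dosage. Prescribing the first dosage, as they do, adds at most $LS$ to the bound, because Lemma 5.2 does not depend on how dosages are chosen.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. High probability contextual bandits for optimal dosage selection. Manuscript under double-blind review, n.d.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

S. Dragazis and A. Pacchiano. Safety by design: Realized-cost constraints for contextual bandits with continuous actions. arXiv:2608.26755, 2026.

H. Flynn, D. Reeb, M. Kandemir, and J. Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. arXiv:2309.14298, 2023.

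D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161(2), 2000.

S. Hutchinson, B. Turan, and M. Alizadeh. Directional optimism for safe linear bandits. *AISTATS*, 2024. arXiv:2308.15006.

H. Jiang, Q. Jiang, and A. Pacchiano. Learning the truth from only one side of the story. *AISTATS*, 2021. arXiv:2006.04858.

J. Kirschner, A. Krause, M. Meziu, and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

A. Moradipari, S. Amani, M. Alizadeh, and C. Thrampoulidis. Safe linear Thompson sampling with side information. arXiv:1911.02156, 2019.

A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang. Stochastic bandits with linear constraints. *AISTATS*, 2021.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41(5), 1970.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

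J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## A Appendix

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale with $M_1=1$ satisfies $\Pr(\exists t:M_t\ge1/\eta)\le\eta$ for every $\eta>0$.

Put $x_t=X_t\mathbb 1\{\alpha_t>0\}$, $w_t=\|x_t\|_{\Sigma_t^{-1}}$ and $D_t=\det(\Sigma_t/\lambda)$. Then

$$
D_1=1,\qquad D_{t+1}=(1+w_t^2)D_t,\qquad D_t\le(1+n_th/d)^d. \tag{3}
$$

The recursion holds because $\Sigma_{t+1}=\Sigma_t^{1/2}(I+yy^\top)\Sigma_t^{1/2}$ with $y=\Sigma_t^{-1/2}x_t$. The inequality is AM–GM for the eigenvalues of $\Sigma_t/\lambda$, whose sum is at most $d+n_th$.

### A.1 Proof of Lemma 5.1

If $r\le0$, then $\alpha^*r\le0\le\alpha u$, since $0\in\mathcal A(v)$. Hence $(\alpha^*-\alpha)r\le\alpha(u-r)$.

If $r>0$, then $u>0$ too, so both dosages are right endpoints in (2). Hence

$$
\alpha^*-\alpha=\alpha\alpha^*\big(m(v)-m(c)\big)\le\alpha\,|v-c|/\tau ,
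$$

and we multiply by $r$. □

### A.2 Proof of Lemma 5.2

We treat the reward; the cost is identical. Write $\gamma=\gamma_r$ and $q_t=\|\hat\theta_t-\theta^*\|_{\Sigma_t}^2$, so that $q_1=\lambda\|\theta^*\|^2\le\lambda S^2$. The ridge loss is a quadratic minimized at $\hat\theta_t$:

$$
\ell_t(\theta):=\lambda\|\theta\|^2+\sum_{s\in I_t}\big(R_s/\alpha_s-\langle X_s,\theta\rangle\big)^2=\ell_t(\hat\theta_t)+\|\theta-\hat\theta_t\|_{\Sigma_t}^2 .
$$

For fixed $\theta$, let

$$
E_t(\theta)=\exp\Big(\frac{\ell_t(\theta^*)-\ell_t(\theta)}{2\gamma^2}\Big)=\exp\Big(\frac{q_t-\|\theta-\hat\theta_t\|_{\Sigma_t}^2}{2\gamma^2}\Big).
$$

With $z=\langle x_t,\theta-\theta^*\rangle$, the first expression gives

$$
E_{t+1}(\theta)/E_t(\theta)=\exp\big(z\xi_t^r/\gamma^2-z^2/(2\gamma^2)\big), \tag{4}
$$

which has conditional mean at most $1$ by Assumption 1. So $E_t(\theta)$ is a nonnegative supermartingale. By Tonelli's theorem, so is

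$$
M_t:=\frac{\int_{\mathbb R^d}E_t(\theta)\,d\theta}{\int_{\mathbb R^d}E_1(\theta)\,d\theta}=\frac1{\sqrt{D_t}}\exp\Big(\frac{q_t-q_1}{2\gamma^2}\Big),
$$

where the Gaussian integrals are evaluated from the second expression.

Suppose $\sqrt{q_t}>k\beta_t^r$. Squaring gives $q_t-q_1>k^2\gamma^2d\log\big((1+n_th)/\delta'\big)$. In particular $q_t\ne q_1$, so $n_t\ge|I_t|\ge1$. Since $d\ge2$ and $k\ge1$, (3) gives $D_t\le(1+n_th/2)^{k^2d}$. Therefore

$$
M_t\ge\Big(\frac{1+n_th}{\delta'\,(1+n_th/2)}\Big)^{k^2d/2}\ge(p\delta')^{-k^2},
$$

because $(1+s)/(1+s/2)$ increases with $s$. Ville's inequality completes the proof. □

### A.3 Proof of Theorem 5.1

Apply Lemma 5.2 with factor $1$ to the reward and with factor $k$ to the cost. The total failure probability is at most $p\delta'+(p\delta')^{k^2}\le\delta'$. Outside the failure event, Cauchy–Schwarz gives, for all $t$,

$$
0\le u_t-r_t\le2\beta_t\|X_t\|_{\Sigma_t^{-1}},\qquad|v_t-c_t|\le(1+k)\beta_t\|X_t\|_{\Sigma_t^{-1}} .
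$$

Fix $T$ and put $B=\max\{1,LS/\tau\}\beta_T$. For $t\le T$, let $\Delta_t$ be the positive part of $(\alpha_t^*-\alpha_t)r_t$. We have $|r_t|\le LS$, $\beta_t\le\beta_T$ and $\alpha_t\|X_t\|_{\Sigma_t^{-1}}\le w_t$, so Lemma 5.1 gives

$$
\Delta_t\le(1+k)Bw_t .
$$

Also $\Delta_t\le LS\le\sqrt h\,B$, since $\beta_T\ge\sqrt\lambda S$. Together these give $\Delta_t^2+\Delta_t^2w_t^2\le K^2B^2w_t^2$, and hence

$$
\Delta_t^2\le K^2B^2\frac{w_t^2}{1+w_t^2}\le K^2B^2\log(1+w_t^2)=K^2B^2\log\frac{D_{t+1}}{D_t}.
$$

The right side telescopes. By Cauchy–Schwarz and (3),

$$
\mathcal R_{\mathcal C}(T)\le\Big(T\sum_{t=1}^T\Delta_t^2\Big)^{1/2}\le KB\sqrt{T\log D_{T+1}}\le KB\sqrt{Td\log(1+Th/d)} .\qquad\square
$$

### A.4 The radius in dimension one

This example is not part of the proof of Theorem 5.1. Take $d=1$, $X_t=\theta^*=1$, $\mu^*=0$ and $L=S=\lambda=\tau=\gamma_r=\gamma_c=1$. Fix $\delta$ and let $\delta'=T^{-4}$. Then $\beta_t\le b:=1+\sqrt{5\log T}$ for $t\le T$.

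Let $\zeta_1,\zeta_2,\dots$ be independent standard Gaussians. Use $\zeta_i$ as the reward noise in the $i$-th round with positive dosage, and set all other noise to zero. After exactly two such rounds,

$$
u_t\le\frac{2+\zeta_1+\zeta_2}{3}+\frac b{\sqrt3}.
$$

On the event $\zeta_1+\zeta_2<-2-\sqrt3\,b$ this is negative, so at most two positive dosages are played up to time $T$. The regret is then at least $(T-2)/m(0)-2$, whereas (1) is $\mathcal O(\sqrt T\log T)$. The event has probability $\exp\big(-(3/4+o(1))b^2\big)=T^{-15/4+o(1)}$, which exceeds $\delta'$ for large $T$.

## B Non-linear case

We prove Theorem 6.1. Each step is written for the reward and applies equally to the cost.

### B.1 Confidence sets

Let $\ell_t(f)=\sum_{s\in I_t}(R_s/\alpha_s-f(X_s))^2$. As in (4), the process $\exp\big((\ell_t(\theta_*)-\ell_t(f))/(2\gamma_r^2)\big)$ is a supermartingale starting at $1$ for every fixed function $f$. Apply Ville's inequality to each midpoint $(f+\theta_*)/2$ with $f\in\mathcal G_r$, and take a union bound. With probability at least $1-\delta'/2$, for all $t$,

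$$
\tfrac14\|\hat\theta_t-\theta_*\|_t^2\le\ell_t(\theta_*)-\ell_t\Big(\frac{\hat\theta_t+\theta_*}2\Big)\le2\gamma_r^2\log\frac{2|\mathcal G_r|}{\delta'} .
$$

The first inequality is the parallelogram law combined with $\ell_t(\hat\theta_t)\le\ell_t(\theta_*)$. So, with probability at least $1-\delta'$, both $\theta_*$ and $\mu_*$ lie in their confidence sets in every round. On this event $r_t\le u_t$, and Lemma 5.1 gives

$$
\mathcal R_{\mathcal C}(T)\le\sum_{t\in I_{T+1}}\Big(|u_t-r_t|+\frac{|v_t-c_t|}\tau\Big). \tag{5}
$$

### B.2 Summing the errors

Put $\rho=\rho_T^r$. Let $f_t$ attain the maximum defining $u_t$, and let $e_t=f_t-\theta_*$. Then $u_t-r_t=e_t(X_t)$ and $\|e_t\|_t^2\le4\rho$. Let $N(\epsilon)$ count the rounds $t\in I_{T+1}$ with $|e_t(X_t)|>\epsilon$.

Fix $\epsilon\ge1/T$ and distribute these rounds, in order, among $\lceil4\rho/\epsilon^2\rceil$ initially empty lists. Append $t$ to a list whose current members $s$ satisfy $\sum_se_t(X_s)^2\le\epsilon^2$. Such a list exists because $\|e_t\|_t^2\le4\rho$.

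In each list every context is $\epsilon$-independent of its predecessors, so each list has at most $d_r$ members. Thus $N(\epsilon)\le d_r(1+4\rho/\epsilon^2)$. Since also $N(\epsilon)\le T$ for every $\epsilon>0$,

$$
\sum_{t\in I_{T+1}}|u_t-r_t|=\int_0^2N(\epsilon)\,d\epsilon\le1+2d_r+\int_0^\infty\min\Big\{T,\frac{4d_r\rho}{\epsilon^2}\Big\}\,d\epsilon\le3d_r+4\sqrt{Td_r\rho}.
$$

Substituting this bound and its analogue for the cost into (5) proves Theorem 6.1. □
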